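# How Accurately Can Bias Queries Be Answered in Private? Optimal Rates With Synthetic Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reporting statistical parity gaps to model developers can expose the protected attributes in a test dataset. Hamman, Chen and Dutta demonstrated this and gave an $\epsilon$-differentially private remedy. Its noise has scale at least $m/(\epsilon k)$, where $m$ is the number of models and $k$ is the size of the smaller group among $n$ individuals. Recent general-purpose mechanisms give error $O(\sqrt{\log n\log m/(\epsilon k)})$.

We show that one $\epsilon$-differentially private release of synthetic attributes can serve any family of models, finite or infinite. The error is at most a constant times the family's worst-case Rademacher complexity at sample size $\epsilon k/\log(en/k)$. For VC dimension $v$ this is $O(\sqrt{v\log(en/k)/(\epsilon k)})$. For $m$ arbitrary models, we determine the optimal error up to absolute constants for all $n,k,m$ and all $\epsilon\le1$. For all linear and logistic classifiers in $p\ge2$ dimensions, with $\epsilon\le1$ and $k/n$ fixed, the optimal error is $\Theta(n^{-1/2-1/(2p)})$. The lower bounds come from reconstruction attacks and also hold under approximate privacy. Our mechanism takes exponential time.

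## 1 Introduction

Many institutions must test their models for discrimination while keeping race or gender away from the people who build the models. A common arrangement gives the protected attributes to a compliance team, which reports fairness metrics to the developers on request.

Hamman, Chen and Dutta [11] showed that this arrangement leaks. About $k\log(n/k)$ exact statistical parity answers identify a group of size $k$ among $n$ individuals [11, Theorem 2]. Their defense, Attribute-Conceal, adds Cauchy noise of scale at least $6m/(\epsilon k)$ to each of $m$ answers [11, Theorem 6]. A parity gap lies in $[-1,1]$, so this noise overwhelms it once $m\ge\epsilon k$.

In this paper, we ask how much error privacy requires, and how that depends on the models being tested. Our main contributions are as follows.

**1. Show that privacy costs no more than sampling:** We propose *Chain-Conceal*, which publishes one synthetic attribute vector. For every family of models, its error is bounded by the Rademacher complexity at sample size $\epsilon k/\log(en/k)$, up to an absolute constant (Theorem 5). Developers can then evaluate any number of models from the family, chosen adaptively.

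**2. Determine the optimal error for $m$ models:** With $d=\min\{m,\epsilon k\}$ and $\epsilon\le 1$, the optimal expected maximum error is
$$\Theta\left(\frac1{\epsilon k}\min\left\{d,\ \sqrt{d\,\log\frac{e\epsilon n}{d}\,\log\frac{em}{d}}\right\}\right)$$
(Theorems 2 and 6). Allowing $\delta\le1/(20n)$ does not change this rate.

**3. Go below the sampling error for structured models:** We also bound the error by combinatorial discrepancy (Theorem 7). For every class whose discrepancy grows as a power $s^\beta$ with $0<\beta<1$, the bound is tight when $\epsilon\le1$ and $k/n$ are fixed (Theorem 3). This covers linear and logistic classifiers.

**4. Locate the noise level at which reconstruction stops:** For every $m\ge e^4k\log(en/k)$, we find up to constants how much error an attack with $m$ queries can tolerate (Corollaries 1 and 4).

**Related Works:** The smaller group can be viewed as a database of $k$ records from a universe of size $n$, so results on private query release apply. The net mechanism of Blum, Ligett and Roth [4] has error decaying as $(\epsilon k)^{-1/3}$. Nikolov and Ullman [21] asked for the square-root rate, and Nikolov [19] obtained it for root-mean-square error. The closest result to ours is that of Fitzsimons [10], who proved the maximum-error bound $O(\sqrt{\log n\log m/(\epsilon k)})$. Zou [24] reached the square-root rate in polynomial time. Theorem 5 implies the bound of [10] and extends it to arbitrary families (Remark 2). Theorem 6 is smaller than any worst-case bound for general query release can be (Remark 3).

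Randomized response already matches Theorem 5 when both $\epsilon$ and $k/n$ are constant. Muthukrishnan and Nikolov [18] connected privacy to discrepancy and found the optimal mean squared error for halfspaces under approximate privacy. Nikolov, Talwar and Zhang [20] gave mechanisms within polylogarithmic factors of optimal for each set of queries. Our tight bounds concern maximum error under pure privacy and lose only constants.

Our mechanism combines the exponential mechanism [17], nets [4], and the distance-to-a-dataset score studied by Asi and Duchi [2]. Chaining was used for query release by Błasiok et al. [3], who decompose the universe. We instead chain over the number of individuals whose attribute is still unexplained. Our lower bounds adapt the reconstruction arguments of [7, 8, 18] and the packing arguments of [12, 13]. For fixed $\epsilon$ and $m\ge k^{1+\Omega(1)}$, the pure-privacy rate in Theorem 2 is essentially that of Hardt [12]; see also [14].

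## 2 Problem Setup

### 2.1 Preliminaries

A test dataset has $n$ individuals with public features and a secret attribute vector $A\in\{0,1\}^n$. The groups have sizes $N_0$ and $N_1$, and $k=\min\{N_0,N_1\}$. Accuracy statements assume $k\ge1$. We identify a model with its vector of predictions $h\in[0,1]^n$, and write $\mathcal H$ for a nonempty family of models.

Logarithms are natural, and $L(K)=\log(en/K)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate any dependence on parameters.

**Definition 2.1 (Statistical Parity Gap).** $SP(h;A)$ is the mean of $h$ over $\{j:a_j=1\}$ minus its mean over $\{j:a_j=0\}$. A mean over an empty group is $0$.

If $A$ and $A'$ have the same group sizes, then
$$SP(h;A)-SP(h;A')=\Big(\frac1{N_0}+\frac1{N_1}\Big)\langle h,A-A'\rangle.\tag{1}$$

**Definition 2.2 (Differential Privacy [9], as used in [11]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in E]\le e^\epsilon\Pr[\mathcal M(A')\in E]+\delta$ for every event $E$ and all $A,A'$ differing in one entry. It is $\epsilon$-DP if $\delta=0$.

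We measure vectors with the seminorm
$$\|u\|=\sup_{h\in\mathcal H\cup\{\mathbf 1\}}|\langle h,u\rangle|\le\|u\|_1 .$$

**Lemma 1.** *Replacing $A$ by $\hat A\in\{0,1\}^n$ changes each group mean of each $h\in\mathcal H$ by at most $2\|\hat A-A\|/k$. Hence it changes $SP(h;A)$ by at most $4\|\hat A-A\|/k$.*

*Proof.* Let a group have size $N\ge k$ and mean $\mu$ under $A$, and size $\hat N$ and mean $\hat\mu$ under $\hat A$. Then $N(\hat\mu-\mu)=(\hat N\hat\mu-N\mu)+(N-\hat N)\hat\mu$. Each term is at most $\|\hat A-A\|$ in absolute value. ∎

**Definition 2.3 (Rademacher Complexity).** Let $\sigma_i$ be independent uniform signs and $e_j$ the standard basis vectors. For an integer $s\ge1$,
$$\mathcal R(s)=\max_{j_1,\dots,j_s\in[n]}\ \frac1s\,\mathbb E\Big\|\sum_{i=1}^s\sigma_ie_{j_i}\Big\|,$$
where indices may repeat. For real $s>0$, set $\mathcal R(s)=\mathcal R(\lceil s\rceil)$. Note that $\mathcal R(1)=1$.

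**Definition 2.4 (Discrepancy).** Let $\operatorname{disc}_{\mathcal H}(s)=\max_{|S|\le s}\min_{\chi\in\{\pm1\}^S}\|\chi\|$, where $\chi$ is zero outside $S\subseteq[n]$. For a class $\mathcal F$ of classifiers, $\operatorname{disc}_{\mathcal F}(s)$ is the supremum of this quantity over all test datasets.

### 2.2 Problem Statement

The compliance team knows $\mathcal H$ and privately releases estimates $\widehat{SP}(h)$ for all $h\in\mathcal H$. Its error on $A$ is
$$\operatorname{err}(A)=\mathbb E\sup_{h\in\mathcal H}\big|\widehat{SP}(h)-SP(h;A)\big|.$$
For $1\le k\le n/2$, the optimal error for $m$ models is
$$\operatorname{Opt}_{\epsilon,\delta}(n,k,m)=\sup_{|\mathcal H|\le m}\ \inf_{\mathcal M\ (\epsilon,\delta)\text{-DP}}\ \max_{A:\,\min\{N_0,N_1\}=k}\operatorname{err}(A).$$
We will express it through the function
$$\varphi(d)=\min\left\{d,\sqrt{d\log(e\epsilon n/d)\log(em/d)}\right\},\qquad 0<d\le\min\{m,\epsilon n\}.$$

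**Remark 1.** Our upper bounds also hold for absolute parity gaps, by post-processing. They apply to equal opportunity by restricting the dataset to individuals with a positive label.

## 3 Noisy Answers Still Leak Protected Attributes

### 3.1 Reconstruction From Noisy Queries

**Theorem 1 (Separation by Random Models).** *Fix disjoint blocks of $b$ individuals each. Let $V$ be a set of attribute vectors with $N_0=k$ that are constant on each block and agree with each other outside the blocks. Let $H>0$ satisfy $\log|V|\le H\le m/e^4$. For an integer $r\ge1$, put $q=\min\{r,\lfloor\frac14\log(m/H)\rfloor\}$. Then there are $m$ binary models such that any $A,A'\in V$ differing on at least $r$ blocks satisfy*
$$\max_{i\le m}|SP(h_i;A)-SP(h_i;A')|\ge\frac{b\sqrt{rq}}{6k}.$$

*Proof.* Give each model an independent uniform bit on each block, and the value $0$ elsewhere. Suppose $A,A'$ differ on $N\ge r$ blocks. The entries of $A-A'$ sum to zero, so $\langle h,A-A'\rangle$ is $b/2$ times a sum of $N$ independent signs.

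Split the signs into $q$ groups, each of size at least $N/(2q)$. By the Paley–Zygmund inequality and symmetry, a sum of $a$ signs is at least $\sqrt a/2$ with probability at least $3/32>e^{-3}$. So with probability at least $e^{-3q}$, the total is at least $\sqrt{Nq}/3$. By (1), the model then separates the pair as required.

All $m$ models fail on a given pair with probability at most $\exp(-me^{-3q})$. Since $me^{-3q}\ge H(m/H)^{1/4}>2H$, a union bound over at most $e^{2H}$ pairs completes the proof. ∎

The attack returns the member of $V$ whose exact answers are closest, in maximum norm, to the reported answers.

**Corollary 1 (Reveal From Noisy Answers).** *Let $N_0=k\le n/2$ be known and $m\ge e^4kL(k)$. Put*
$$\alpha^*=\min\left\{1,\sqrt{\frac1k\log\frac{m}{kL(k)}}\right\}.$$
*There are $m$ binary models such that any answers with maximum error at most $c\alpha^*$ yield a list of $k$ individuals containing 99% of the smaller group.*

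*Proof.* Apply Theorem 1 to all vectors with $N_0=k$, taking $b=1$, $H=kL(k)$ and $r=\lceil k/50\rceil$. The separation exceeds $2c\alpha^*$ for small $c$. The attack therefore errs in fewer than $k/50$ entries, half of which are missed members. ∎

### 3.2 Lower Bounds for Every Private Mechanism

Let $r,M,b$ be positive integers with $rb\le k$ and $rMb\le n/2$. Arrange $rM$ blocks of size $b$ in $r$ rows of $M$ blocks. For $z\in[M]^r$, define $A(z)$ by placing block $z_i$ of each row $i$ in group $0$, together with $k-rb$ fixed individuals outside the blocks. Everyone else is in group $1$.

**Lemma 2.** *Let $M\ge8e^{2b\epsilon}$ and $\delta\le1/n$. Suppose that whenever $z,z'$ differ in at least $r/2$ positions, some model has parity gaps on $A(z)$ and $A(z')$ that differ by at least $\gamma$. Then every $(\epsilon,\delta)$-DP mechanism has $\operatorname{err}(A(z))\ge\gamma/4$ for some $z$.*

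*Proof.* Draw $z$ uniformly and let $\hat z$ be the output of the attack. Changing $z_i$ changes $2b$ attributes. With the other coordinates fixed, group privacy gives
$$\Pr[\hat z_i=a\mid z_i=a]\le e^{2b\epsilon}\big(\Pr[\hat z_i=a\mid z_i=1]+2b\delta\big).$$
Average over $a$ and use $2b\delta\le1/M$. This gives $\Pr[\hat z_i=z_i]\le2e^{2b\epsilon}/M\le1/4$.

By Markov's inequality, more than half of the positions are correct with probability at most $1/2$. But that event occurs whenever the maximum error is below $\gamma/2$. ∎

**Theorem 2 (Lower Bound for $m$ Models).** *Let $\epsilon\le1$, $\delta\le1/(20n)$ and $d=\min\{m,\epsilon k\}$. Then $\operatorname{Opt}_{\epsilon,\delta}(n,k,m)\ge c\,\varphi(d)/(\epsilon k)$. The bound is witnessed by binary models.*

*Proof.* Let $\kappa=e^{-8}$ and $\ell=\log(em/d)$.

*Case 1: $\kappa d<8$.* Let $b=\min\{k,\lfloor1/\epsilon\rfloor\}$. Take two vectors with $N_0=k$ that differ by exchanging two blocks of size $b$. By (1), the indicator of one block separates them by at least $b/k$.

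If the error were below $b/(2k)$ with probability at least $0.95$ on both, group privacy would give $0.95\le e^2(0.05+2b\delta)<0.75$. So the expected error on one of them is at least $b/(40k)$. This is at least $cd/(\epsilon k)$, because $d\le\min\{\epsilon k,8/\kappa\}$.

*Case 2: $\kappa d\ge8$.* Set
$$g=\min\Big\{\kappa d,\log\frac{\epsilon n}{\kappa d}\Big\}\ge8,\qquad M=\lceil e^g\rceil,\qquad b=\Big\lfloor\frac g{4\epsilon}\Big\rfloor,\qquad r=\Big\lfloor\frac{\kappa d}g\Big\rfloor.$$
Then $rb\le\kappa d/(4\epsilon)\le k$. Since $M\le2\epsilon n/(\kappa d)$, we have $rMb\le n/2$. Also $8e^{2b\epsilon}\le8e^{g/2}\le M$.

Apply Theorem 1 to $V=\{A(z):z\in[M]^r\}$ with $H=2\kappa d\ge r\log M$. Here $q\ge\min\{r,\ell/8\}$. Secrets differing in at least $r/2$ positions give vectors differing on at least $r$ blocks. As $b\ge g/(8\epsilon)$ and $rg\ge\kappa d/2$, the separation is at least
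$$\frac c{\epsilon k}\min\{d,\sqrt{gd\ell}\}.$$
Either $g=\kappa d$ or $g\ge\log(e\epsilon n/d)$, so this is at least $c\varphi(d)/(\epsilon k)$. Lemma 2 completes the proof. ∎

The next bound uses partial colorings, as in [18].

**Theorem 3 (Lower Bound From Discrepancy).** *Suppose $\lambda s^\beta\le\operatorname{disc}_{\mathcal F}(s)\le\Lambda s^\beta$ for all integers $s\ge1$, where $\lambda>0$ and $0<\beta<1$. Let $\epsilon\le1$, $\delta\le1/n$, $k\le n/2$ and $\epsilon k\ge C_{\lambda,\Lambda,\beta}$. There are features for which every $(\epsilon,\delta)$-DP mechanism has error at least $c_{\lambda,\Lambda,\beta}(\epsilon k)^{\beta-1}$ on some $A$ with $N_0=k$.*

*Proof.* Let $s=\lfloor\epsilon k\rfloor$ and $\theta=(\lambda/(4\Lambda))^{1/\beta}$. We may assume $\theta s\ge64$. Let $J$ be the least integer with $(127/128)^J\le\theta$, and let $\eta=\lambda s^\beta/(4J)$. Choose at most $s$ feature vectors on which every $\pm1$ coloring has seminorm above $\lambda s^\beta/2$.

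We claim that some subset $S$ of these points, with $|S|>\theta s$, has the following property: every zero-sum $w\in\{-1,0,1\}^S$ with at least $|S|/128$ nonzero entries has $\|w\|>\eta$. Otherwise, we could repeatedly color a $1/128$ fraction of the remaining points at cost at most $\eta$. After at most $J$ steps, at most $\theta s$ points would remain. Coloring those too would give total cost at most $J\eta+\Lambda(\theta s)^\beta=\lambda s^\beta/2$, a contradiction.

Take $M=64$, $b=\lfloor1/\epsilon\rfloor$ and $r=\lfloor|S|/64\rfloor\ge|S|/128$. Then $rMb\le k$ and $M\ge8e^{2b\epsilon}$. Assign to each block its own point of $S$ as the feature vector of all its members. By (1) and the claim, Lemma 2 applies with $\gamma=b\eta/k$, which has the stated order. ∎

## 4 Differentially-Private Bias Assessment at the Optimal Rate

### 4.1 Brief Background on the Exponential Mechanism

Let $\operatorname{dist}(A,G)$ be the Hamming distance from $A$ to a nonempty set $G\subseteq\{0,1\}^n$. Given a public list of such sets, choose one with probability proportional to $\exp(-\epsilon\operatorname{dist}(A,G)/2)$. This is $\epsilon$-DP, because the distance has sensitivity one [17]. If the list has at most $e^D$ entries and one of them is within distance $Z$ of $A$, then comparing weights gives
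$$\Pr[\operatorname{dist}(A,G)\ge Z+i]\le e^{D-\epsilon i/2}.\tag{2}$$

### 4.2 Chain-Conceal: Our Proposed Technique

A net mechanism tries to select accurate answers in one step. Each of our steps has an easier goal: to halve the number of attributes that must be changed before the current answers become accurate. By (2), reducing that number from $K$ to $K/2$ allows a list of $e^{c\epsilon K}$ candidates, however small the target error is.

**Definition 4.1 (Partition Diameter).** For $0<K\le n$, let $B(K)=\{u\in\{-1,0,1\}^n:\|u\|_1\le K\}$. Let $\mathcal E(K,D)$ be the least $\alpha$ such that $B(K)$ can be partitioned into at most $e^D$ cells of $\|\cdot\|$-diameter at most $\alpha$.

---

**Algorithm 1: Chain-Conceal for the Compliance Team**

**Input:** $A$, $\mathcal H$, $\epsilon$, and parameters $\beta\in(0,1)$ and $m^*\in[1,\infty]$.

1. Draw $\zeta\sim\mathrm{Lap}(2/\epsilon)$. Set $\tilde N=N_0+\zeta$ and $K=\max\{1,\lceil\min\{\tilde N,n-\tilde N\}\rceil\}$. Set $F_0=\{\mathbf 1\}$ if $\tilde N\le n/2$, and $F_0=\{\mathbf 0\}$ otherwise.
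2. Let $K_t=2^{-t}K$, and let $t_0$ be the least $t\ge0$ with $\epsilon K_t\le m^*$. Set
$$\epsilon_t=\tfrac14(1-2^{-\beta})\,2^{-\beta|t-t_0|}\,\epsilon,\qquad D_t=\epsilon_tK_t/8 .$$
Let $T$ be the least $t\ge t_0$ with $\epsilon_tK_t\le1$.
3. For $t=0,\dots,T-1$:
   - Take a fixed partition of $B(K_t)$ attaining $\mathcal E(K_t,D_t)$.
   - For each cell $P$, form $G_P=(F_t+P)\cap\{0,1\}^n$. Discard the empty sets.
   - Choose $F_{t+1}=G_P$ with probability proportional to $\exp(-\epsilon_t\operatorname{dist}(A,G_P)/2)$.
4. **Return** the lexicographically first $\hat A\in F_T$. Answer every query $h$ with $SP(h;\hat A)$.

---

The mechanism is not told $k$ or which group is smaller.

**Theorem 4 (Privacy and Error of Chain-Conceal).** *Algorithm 1 is $\epsilon$-DP. Conditionally on $\zeta$,*
$$\mathbb E\|\hat A-A\|\le|\zeta|+\sum_{t<T}\mathcal E(K_t,D_t)+\sum_{t<t_0}\frac8{\epsilon_t}e^{-D_t/2}+C_\beta\min\big\{K_{t_0},\,K_{t_0}^\beta\epsilon^{\beta-1}\big\}.\tag{3}$$

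*Proof.* Releasing $\tilde N$ costs $\epsilon/2$. Each candidate list depends only on public data and earlier outputs. For every value of $\tilde N$, we have $\sum_t\epsilon_t\le\epsilon/2$. Privacy follows by composition.

For accuracy, define the excess distance $Z_t=(\operatorname{dist}(A,F_t)-\lfloor K_t\rfloor)_+$. Step 1 ensures $Z_0\le|\zeta|$.

In round $t$, take a point of $F_t$ nearest to $A$. Correct $\lfloor K_t\rfloor$ of its disagreements with $A$, or all of them if there are fewer. The correction lies in some cell $P$ of $B(K_t)$, so $\operatorname{dist}(A,G_P)\le Z_t$.

Let $\xi=\operatorname{dist}(A,F_{t+1})-Z_t$. Conditionally on the past, (2) shows that for every integer $i>K_t/2$,
$$\Pr[\xi\ge i]\le e^{D_t-\epsilon_ti/2}\le e^{-D_t/2}e^{-\epsilon_ti/8}.$$
We have $Z_{t+1}\le Z_t+(\xi-\lfloor K_t/2\rfloor)_+$. Summing the tail bound over $i$ therefore gives
$$\mathbb EZ_{t+1}\le\mathbb EZ_t+\frac8{\epsilon_t}e^{-D_t/2}.$$

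Since $F_{t+1}\subseteq F_t+P$, round $t$ increases the diameter by at most $\mathcal E(K_t,D_t)$. Using $\|\cdot\|\le\|\cdot\|_1$,
$$\|\hat A-A\|\le\operatorname{diam}(F_T)+\operatorname{dist}(A,F_T)\le\sum_{t<T}\mathcal E(K_t,D_t)+K_T+Z_T.$$

It remains to bound $K_T+\sum_{t_0\le t<T}8/\epsilon_t$. By the choice of $T$, this is at most $8\sum_{t\ge t_0}\min\{K_t,1/\epsilon_t\}$. The term with $t=t_0+i$ is at most $2^{-i}K_{t_0}$. It is also at most
$$K_t^\beta\epsilon_t^{\beta-1}=C_\beta2^{-\beta^2i}K_{t_0}^\beta\epsilon^{\beta-1}.$$
Summing each of these two series gives the last term of (3). ∎

Step 1 gives $K\le2k+|\zeta|$. So if $\epsilon k\ge1$, then $\mathbb E\max\{1,K/k\}\le4$. By Lemma 1, for any deterministic $\Gamma$,
$$\text{if (3) is always at most }|\zeta|+\Gamma\max\{1,K/k\},\quad\text{then}\quad\operatorname{err}(A)\le C\,\frac{\Gamma+1/\epsilon}{k}.\tag{4}$$
If $\epsilon k<1$, the three theorems below are trivial, because the error never exceeds $2$. Their proofs therefore assume $\epsilon k\ge1$.

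We also need two lemmas, proved in Appendix A.

**Lemma 3.** *For all real $s,s'>0$, $\ \mathcal R(s')\le3\max\{1,\sqrt{s/s'}\}\,\mathcal R(s)$.*

**Lemma 4 (Partition Bounds).** *Let $0<K\le n$ and $D>0$.*

*(a) For every family, $\mathcal E(K,D)\le CK\,\mathcal R(D/L(K))$.*

*(b) If $|\mathcal H|\le m$ and $D\le m$, then $\mathcal E(K,D)\le CK\min\{1,\sqrt{L(K)\log(em/D)/D}\}$.*

*(c) If $|\mathcal H|\le m$ and $D\ge m$, then $\mathcal E(K,D)\le CK\min\{1,\sqrt{L(K)/m}\}\,e^{-D/(2m)}$.*

*(d) If $\operatorname{disc}_{\mathcal H}(s)\le\Lambda s^\beta$ for all $s$, with $0<\beta<1$, and $D\le n$, then $\mathcal E(K,D)\le C_\beta\Lambda K(\log(en/D)/D)^{1-\beta}$.*

### 4.3 Arbitrary Families of Models

**Theorem 5 (Privacy at the Cost of Sampling).** *For every family $\mathcal H$ and every $\epsilon>0$, Chain-Conceal with $\beta=1/2$ and $m^*=\infty$ is $\epsilon$-DP and satisfies*
$$\operatorname{err}(A)\le C\,\mathcal R\!\left(\frac{\epsilon k}{\log(en/k)}\right).$$

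*Proof.* Here $t_0=0$. Let $f(K)=K\mathcal R(\epsilon K/L(K))$. We have $D_t=c\,2^{-3t/2}\epsilon K$ and $L(K_t)\le(1+t)L(K)$. Lemmas 4(a) and 3 give
$$\mathcal E(K_t,D_t)\le C\,2^{-t}\sqrt{2^{3t/2}(1+t)}\;f(K)=C\,2^{-t/4}\sqrt{1+t}\;f(K).$$
These terms sum to at most $Cf(K)$. Lemma 3 with $s'=1$ gives $\min\{K,\sqrt{K/\epsilon}\}\le3f(K)$. So (3) is at most $|\zeta|+Cf(K)$.

If $K\ge k$, Lemma 3 gives $f(K)\le3(K/k)f(k)$. If $K\le k$, it gives
$$f(K)\le3\sqrt{\frac{KL(K)}{kL(k)}}\,f(k)\le3f(k),$$
since $KL(K)$ is increasing on $(0,n]$. Finally, $1/\epsilon\le\min\{k,\sqrt{k/\epsilon}\}\le3f(k)$. Now apply (4). ∎

**Corollary 2 (VC Classes).** *For binary models of VC dimension at most $v$, where $v\ge1$,*
$$\operatorname{err}(A)\le C\min\left\{1,\sqrt{\frac{v\log(en/k)}{\epsilon k}}\right\}.$$
*In the worst case over such families, this is optimal whenever $1/k\le\epsilon\le1$ and $v\ge2\log_2(\epsilon k)$.*

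*Proof.* The upper bound follows from the standard estimate $\mathcal R(s)\le C\sqrt{v/s}$ [23, Section 8.3]. For the lower bound, apply Theorem 2 with $m=2^v$. Any $m$ binary models have VC dimension at most $v$. Here $d=\epsilon k$ and $\log(em/d)\ge cv$. ∎

**Remark 2.** Theorem 5 also applies to ordinary statistical queries. Encode $k$ records from a universe $\mathcal X$, with $|\mathcal X|\ge2$, as a $k$-subset of $[k]\times\mathcal X$. Replacing a record changes two bits, and Lemma 1 controls each group mean separately. So every class of $[0,1]$-valued queries can be released under $\epsilon$-DP with error $C\mathcal R(\epsilon k/\log|\mathcal X|)$. For $m$ queries, $\mathcal R(s)\le C\sqrt{\log(2m)/s}$, which recovers the rate of [10]. For VC dimension $v$, the error is $C\sqrt{v\log|\mathcal X|/(\epsilon k)}$. Combining [10] with the Sauer–Shelah lemma instead loses a factor $\sqrt{\log(e|\mathcal X|/v)}$.

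### 4.4 The Optimal Error for $m$ Models

**Theorem 6 (Optimal $\epsilon$-DP Statistical Parity Queries).** *Let $|\mathcal H|\le m$, $\epsilon>0$ and $d=\min\{m,\epsilon k\}$. Chain-Conceal with $\beta=1/2$ and $m^*=m$ is $\epsilon$-DP and has $\operatorname{err}(A)\le C\varphi(d)/(\epsilon k)$. Consequently, for all $m\ge1$, $1\le k\le n/2$, $\epsilon\le1$ and $0\le\delta\le1/(20n)$,*
$$\operatorname{Opt}_{\epsilon,\delta}(n,k,m)=\Theta\left(\frac1{\epsilon k}\min\left\{d,\sqrt{d\log\frac{e\epsilon n}d\log\frac{em}d}\right\}\right).$$

*Proof.* Let $d_0=\epsilon K_{t_0}\le\min\{m,\epsilon K\}$, so that $L(K_{t_0})=\log(e\epsilon n/d_0)$.

First consider the rounds $t=t_0+i$ with $i\ge0$. Here $K_t=2^{-i}d_0/\epsilon$ and $D_t=c\,2^{-3i/2}d_0\le m$. Each logarithm in Lemma 4(b) is at most $C(1+i)$ times the corresponding logarithm in $\varphi(d_0)$. Hence
$$\mathcal E(K_t,D_t)\le C(1+i)2^{-i/4}\varphi(d_0)/\epsilon .$$

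Next consider the rounds $t=t_0-i$ with $i\ge1$. If there are any, then $d_0>m/2$, and so $\varphi(d_0)\ge1/2$. Here $K_t=2^id_0/\epsilon$, $D_t\ge c\,2^{i/2}m$ and $L(K_t)\le L(K_{t_0})$. By Lemma 4(b), the bound in Lemma 4(c) extends to $cm\le D\le m$ with a larger constant. Hence
$$\mathcal E(K_t,D_t)+\frac8{\epsilon_t}e^{-D_t/2}\le C\,2^i\exp(-c\,2^{i/2})\,\varphi(d_0)/\epsilon .$$

Both series converge. The last term of (3) is $C\min\{d_0,\sqrt{d_0}\}/\epsilon\le C\varphi(d_0)/\epsilon$. So (3) is at most $|\zeta|+C\varphi(d_0)/\epsilon$.

If $d_0\ge d$, then $\varphi(d_0)\le(d_0/d)\varphi(d)\le\max\{1,K/k\}\varphi(d)$. If $d_0=d/a$ with $a>1$, then $\varphi(d_0)\le a^{-1/2}(1+\log a)\varphi(d)\le C\varphi(d)$. Since $\varphi(d)\ge1$, (4) gives the upper bound. Theorem 2 gives the matching lower bound. ∎

For balanced groups and $m\ge\epsilon n$, the optimal error is thus of order $\min\{1,\sqrt{\log(em/(\epsilon n))/(\epsilon n)}\}$.

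**Remark 3.** Theorem 6 uses the fact that each individual appears in a group at most once. To see why this matters, let $m\ge\epsilon k\ge8e^8$ and $\epsilon\le1$, and run the proof of Theorem 2 with $\lfloor n/\epsilon\rfloor$ individuals. Each block has at least $1/\epsilon$ members, so there are at most $n/2$ blocks. Merge each block into one universe element, and all other individuals into one more. The same proof shows that general queries on $k$ records from a universe of size $n$ require $\log(en/(\epsilon k))$ where Theorem 6 has $\log(en/k)$. The ratio of these logarithms is unbounded as $\epsilon\to0$.

### 4.5 Extension to Linear and Logistic Classifiers

**Theorem 7 (Privacy From Discrepancy).** *Suppose $\operatorname{disc}_{\mathcal H}(s)\le\Lambda s^\beta$ for all $s$, where $0<\beta<1$. For $\epsilon\le1$, Chain-Conceal with this $\beta$ and $m^*=\infty$ is $\epsilon$-DP and satisfies*
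$$\operatorname{err}(A)\le C_\beta\Lambda\left(\frac{\log(en/(\epsilon k))}{\epsilon k}\right)^{1-\beta}.$$

*Proof.* Note that $\Lambda\ge\operatorname{disc}_{\mathcal H}(1)=1$. Let $f(K)=\Lambda K^\beta\big(\epsilon^{-1}\log(en/(\epsilon K))\big)^{1-\beta}$. We have $D_t\le n$ and $\log(en/D_t)\le C_\beta(1+t)\log(en/(\epsilon K))$. Lemma 4(d) then gives
$$\mathcal E(K_t,D_t)\le C_\beta(1+t)2^{-\beta^2t}f(K).$$
So (3) is at most $|\zeta|+C_\beta f(K)$. Since $a^{-\beta}(1+\log a)$ is bounded for $a\ge1$, we have $f(K)\le C_\beta\max\{1,K/k\}f(k)$. Also $f(k)\ge1/\epsilon$. Now apply (4). ∎

Theorems 3 and 7 match up to constants when $\epsilon$ and $k/n$ are fixed.

**Corollary 3.** *Fix $p\ge2$, $\epsilon\le1$ and the ratio $k/n$. In the worst case over features in $\mathbb R^p$, the optimal $\epsilon$-DP error for all linear threshold and logistic classifiers simultaneously is $\Theta(n^{-1/2-1/(2p)})$.*

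*Proof.* A logistic classifier is an average of halfspace indicators, namely those of its level sets. Including logistic classifiers therefore leaves the seminorm unchanged. The largest discrepancy of $s$ points in $\mathbb R^p$ with respect to halfspaces is $\Theta_p(s^{1/2-1/(2p)})$, by Alexander [1] and Matoušek [15]. Apply Theorems 3 and 7 with $\beta=1/2-1/(2p)$. ∎

### 4.6 The Noise Level That Stops Reconstruction

The error tolerated in Corollary 1 is the largest possible, up to a constant.

**Corollary 4.** *Let $k,m,\alpha^*$ be as in Corollary 1, and let group $0$ be a uniformly random $k$-subset of $[n]$. Any $m$ models can be answered with expected maximum error at most $C\alpha^*$ so that any list of $k$ individuals computed from the answers contains, in expectation, at most a $\sqrt{k/n}$ fraction of that group.*

*Proof.* Use Theorem 6 with $\epsilon=\frac14\log(n/k)$. Then $L(k)/10\le\epsilon\le L(k)$ and $d=\epsilon k$, so the error is at most $C\alpha^*$.

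Fix an individual $j$. If a uniform $k$-subset omits $j$, exchange a random member for $j$. This changes at most two attributes and produces a uniform $k$-subset containing $j$. Conditioning on $a_j=0$ therefore raises the probability of each output by a factor of at most $e^{2\epsilon}$. By Bayes' rule, the posterior probability that $a_j=0$ is at most $e^{2\epsilon}k/n=\sqrt{k/n}$. Sum this over the list. ∎

## 5 Conclusion and Future Work

A single private release of synthetic attributes can serve all parity queries from a family of models. Its error is controlled by the complexity of the family, and it attains the optimal rate for $m$ arbitrary models.

Our results concern accuracy. Chain-Conceal works with exponentially large sets, and we report no experiments. Attaining the same bounds in polynomial time remains open. The family must also be fixed before the release. Finally, Theorems 3 and 7 differ by a factor $\log^{1-\beta}(en/(\epsilon k))$, so the exact rate for linear classifiers is open when $\epsilon$ or $k/n$ tends to zero.

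## A Appendix to Section 4.2

### A.1 Proof of Lemma 3

For integers $s\ge1$, let $\rho(s)=s\mathcal R(s)$, and let $\rho(0)=0$. The function $\rho$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. Therefore
$$\rho(N)\le(1+N/s)\rho(s)\quad\text{for every integer }N\ge0.\tag{5}$$
For integers $s'\ge s$, this gives $\mathcal R(s')\le2\mathcal R(s)$.

For integers $s'\le s$, let $a=\lfloor s/s'\rfloor\ge s/(2s')$. Repeat $a$ times each index of a tuple attaining $\rho(s')$. Each original sign is replaced by a sum of $a$ signs. This sum is symmetric and has mean absolute value at least $\sqrt{a/2}$ [22]. Applying Jensen's inequality to the absolute values gives
$$\rho(s)\ge\rho(as')\ge\sqrt{a/2}\,\rho(s').$$
Hence $\mathcal R(s')\le2\sqrt{s/s'}\,\mathcal R(s)$.

For real arguments, use $\lceil s\rceil/\lceil s'\rceil\le2\max\{1,s/s'\}$ and $2\sqrt2<3$. ∎

### A.2 Partitions From a Shared Sample

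The next lemma combines Maurey's empirical method (see [5]) with Dudley's use of random restrictions to bound packings [6]. All vectors are restricted to the same sample. This is why the cost per sampled entry is $\log(en/K)$, whatever the sample size.

Fix an integer $s$ with $1\le s\le K$, and let $\tau=s/K$. Let $U$ contain each index independently with probability $\tau$. Write $u_U$ for $u$ with its entries outside $U$ set to zero.

**Lemma 5.** *Suppose each pair $(u,U)$ with $u\in B(K)$ either fails or receives one of $W$ labels. Assume that:*

- *each $u$ fails with probability at most $1/8$;*
- *for each $U$, any two vectors with the same label and the same restriction to $U$ are at distance at most $\alpha$.*

*Then $\mathcal E(K,17sL(K)+\log W)\le2\alpha$.*

*Proof.* Let $Q\subseteq B(K)$ be a maximal set with pairwise distances above $\alpha$. Assigning each vector to a nearest member of $Q$ gives $|Q|$ cells of diameter at most $2\alpha$.

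Call $U$ good for $u$ if $(u,U)$ does not fail, $|U|\le8\tau n$, and $\|u_U\|_1\le8s$. By Markov's inequality, this has probability at least $5/8$. So some $U$ is good for at least half of $Q$. Each of those members is determined by its label and its restriction.

With $y=K/n\le1$, the number of possible restrictions is at most
$$\sum_{i\le8s}\binom{|U|}i2^i\le y^{-8s}(1+2y)^{8\tau n}\le(n/K)^{8s}e^{16s}\le e^{16sL(K)}.$$
Thus $|Q|\le2We^{16sL(K)}\le We^{17sL(K)}$. ∎

The same count gives $|B(K)|\le y^{-K}(1+2y)^n\le e^{2KL(K)}$. Partitioning into singletons shows that
$$\mathcal E(K,17sL(K))=0\quad\text{whenever }s>K.\tag{6}$$

### A.3 Proof of Lemma 4

Write $L=L(K)$. A single cell always gives the trivial bound $\mathcal E(K,D)\le2K$.

**Part (a).** If $D<17L$, then $\mathcal R(D/L)\ge c$ by Lemma 3, and the trivial bound suffices. Otherwise let $s=\lfloor D/(17L)\rfloor\ge D/(34L)$. By (6), we may assume $s\le K$.

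For $u\in B(K)$, we have $\mathbb E\|u_U\|_1\le s$. Symmetrization and (5) give
$$\mathbb E\|u_U/\tau-u\|\le\frac2\tau\,\mathbb E\rho(\|u_U\|_1)\le\frac4\tau\rho(s)=4K\mathcal R(s).$$
Use one label, and declare failure if $\|u_U/\tau-u\|>32K\mathcal R(s)$. Lemma 5 gives $\mathcal E(K,D)\le128K\mathcal R(s)$. Lemma 3 completes the proof.

**Part (b).** Let $\ell=\log(em/D)\ge1$. If $D<68L\ell$, the trivial bound suffices. Otherwise let $s=\lfloor D/(34L)\rfloor\ge D/(68L)\ge\ell$. By (6), we may assume $s\le K$.

For $h\in\mathcal H\cup\{\mathbf1\}$, let $Y_h=\langle h,u_U/\tau-u\rangle$. Then $\tau Y_h$ is a sum of independent centered variables, each bounded by $1$, with total variance at most $s$. Hence $\mathbb Ee^{\theta\tau Y_h}\le e^{s\theta^2}$ for $|\theta|\le1$. Take $\theta=\pm\sqrt{\ell/s}$ and $\gamma=13K\sqrt{\ell/s}$. For every integer $i\ge1$,
$$\Pr[|Y_h|\ge i\gamma]\le2e^{\ell-13i\ell}.$$

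Let $w_h$ be $Y_h/\gamma$ rounded toward zero to an integer. Then $\mathbb E|w_h|\le4e^{-12\ell}$, and the vector $w$ has at most $2m$ entries. Use $w$ as the label, and declare failure if $\|w\|_1>64me^{-12\ell}$. Failure has probability at most $1/8$.

To count labels, let $y=e^{-6\ell}$. Then
$$W\le y^{-64me^{-12\ell}}\Big(\frac{1+y}{1-y}\Big)^{2m}.$$
Since $m=De^{\ell-1}$ and $\ell\ge1$,
$$\log W\le384m\ell e^{-12\ell}+6me^{-6\ell}\le D/2.$$
Vectors with equal labels and equal restrictions are within $2\gamma$ of each other. As $17sL\le D/2$, Lemma 5 gives $\mathcal E(K,D)\le4\gamma\le CK\sqrt{L\ell/D}$.

**Part (c).** Start with a partition attaining $\mathcal E(K,m)$. Within each cell, the vectors $(\langle h,u\rangle)_{h\in\mathcal H\cup\{\mathbf 1\}}$ lie in a cube of side $\mathcal E(K,m)$ and dimension at most $m+1$. Cut each side into
$$q=\lfloor e^{(D-m)/(m+1)}\rfloor\ge\tfrac12e^{(D-m)/(2m)}$$
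equal parts. This gives at most $e^mq^{m+1}\le e^D$ cells, each of diameter at most $\mathcal E(K,m)/q$. Now apply part (b) with $D=m$.

**Part (d).** We use the halving construction of [16]. Let $s=D/(10\log(en/D))$. If $s<1$, the trivial bound suffices, since $\Lambda\ge1$. Otherwise let $j\ge0$ be the least integer with $2^{-j}K\le s$.

Given a set $S_0$ with $|S_0|\le K$, let $S_{i+1}$ be the smaller color class in an optimal coloring of $S_i$. Then $|S_i|\le2^{-i}K$ and $\|\mathbf 1_{S_i}-2\cdot\mathbf 1_{S_{i+1}}\|\le\Lambda(2^{-i}K)^\beta$. Summing over $i$,
$$\|\mathbf 1_{S_0}-2^j\mathbf 1_{S_j}\|\le\Lambda K^\beta\sum_{i<j}2^{(1-\beta)i}\le C_\beta\Lambda Ks^{\beta-1}.$$
The last step holds because either the sum is empty or $2^j\le2K/s$.

Apply this to the positive and negative supports of each $u\in B(K)$. Place two vectors in the same cell if they produce the same pair of final sets. The cells have diameter at most $C_\beta\Lambda Ks^{\beta-1}$. Their number is at most $(en/s)^{2s}\le e^D$. ∎
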